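# Vector optimization problems with quasiconvex constraints and nonpolyhedral cones

Claude

*Autonomous unpublished manuscript*

**Abstract** For the problem $\min_C f(x)$, $g(x)\in -K$ with quasiconvex constraints, Ginchev obtained a necessary condition in terms of separate Dini derivatives of $f$ and $g$ when the polar cone $K'$ is polyhedral. He asked whether a compact base of $K'$ is enough. We show that it is not, and for $\operatorname{int}K\ne\emptyset$ we characterize the points of $K$ at which his theorem remains valid. If the space is complete in the order unit seminorm, the theorem is valid at all points only for polyhedral cones. Without completeness this is false. We also extend the theorem to every cone whose polar has a weak\* compact base, assuming quasiconvexity for the nearly active constraints and uniform upper semicontinuity for the others. For polyhedral cones these hypotheses follow from his. When $g$ is $K$-quasiconvex, uniformity is not needed and a stronger multiplier rule holds. For normed spaces, $\operatorname{int}K\neq\emptyset$ and radially continuous $g$, an error bound describes exactly the families of multipliers on which it suffices to test quasiconvexity.

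**Keywords** Vector optimization · Quasiconvex vector functions · Dini derivatives · Nonpolyhedral cones · Polyhedral Banach spaces

**Mathematics Subject Classification** 90C46 · 90C26 · 26B25 · 49J52

## 1 Introduction

Throughout, all spaces are real, $X_0$ is a convex subset of a linear space $X$, $Y$ is a topological linear space, and $Z$ is a Hausdorff locally convex space. Given closed convex cones $C\subset Y$ and $K\subset Z$, $K\neq Z$, and functions $f:X_0\to Y$ and $g:X_0\to Z$, we study the problem

$$\min{}_C f(x),\qquad g(x)\in -K. \tag{1}$$

For locally Lipschitz data, necessary conditions were given in [7] through the Dini derivative of the pair $(f,g)$, in which both difference quotients are taken along a common sequence. Ginchev [6], continuing the line of quasiconvex programming that goes back to [1], found that quasiconvexity of $g$ allows the two sequences to be chosen independently. His theorem without constraint qualifications [6, Theorem 5.3], recalled below as Theorem 4.1, requires the polar cone $K'$ to be polyhedral. He asked whether it survives when $K'$ merely has a compact base. To our knowledge the question has remained open.

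We answer it and extend the theorem. Theorem 4.2 applies whenever $K'$ has a weak\* compact base. It assumes quasiconvexity for the nearly active constraints and uniform upper semicontinuity for the others, and it contains Ginchev's theorem. For $K$-quasiconvex $g$, Theorem 4.3 needs only upper semicontinuity of each inactive extreme constraint and gives a stronger conclusion. In Banach spaces the assumption on the base cannot be relaxed (Theorem 4.4). With Ginchev's hypotheses on $g$ left unchanged, the answer to his question is negative (Example 5.1). For $\operatorname{int}K\ne\emptyset$, Theorems 5.1–5.3 determine how much quasiconvexity is needed for radially continuous constraints in normed spaces, and for which cones his hypotheses suffice. Section 6 treats semidefinite constraints.

Other work on quasiconvex cone constraints concerns qualifications for duality [13], differentiable data [8], or normal cones to sublevel sets [3]. We borrow several ideas. Scalarization by extreme directions is due to Benoist, Borwein and Popovici [2], and nearly active indices are a familiar device in infinite programming [11]. Local coincidence of a convex set with its tangent cone is related to polyhedrality in [9] and to error bounds in [10]. Our main external tools are the Choquet–Bishop–de Leeuw theorem [12] and Fonf's theorem on polyhedral Banach spaces [5].

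## 2 Concepts of optimality and Dini derivatives

The notions in this section come from [6]. Fix a feasible point $x^0$ and put $w=-g(x^0)\in K$. A direction $u$ is *admissible* if the interval $I(u)=\{t>0\mid x^0+tu\in X_0\}$ is nonempty. For such $u$, a function $\phi$ on $X_0$ and $t\in I(u)$, write

$$\Delta\phi(t)=\phi(x^0+tu)-\phi(x^0).$$

The point $x^0$ is a *radial weak minimizer* of (1) if, for each admissible $u$, we have $\Delta f(t)\notin-\operatorname{int}C$ for all small $t$ such that $x^0+tu$ is feasible. The function $\phi$ is *radially continuous* at $x^0$ if $\Delta\phi(t)\to0$ as $t\to0^+$ for each admissible $u$. For scalar $\phi$, *radial upper semicontinuity* means $\limsup_{t\to0^+}\Delta\phi(t)\le0$.

A topological linear space $T$ is extended to $\overline T$ by one infinite element $v_\infty$ for each ray $\{\lambda v\mid\lambda>0\}$, $v\ne0$. For a cone $W$ put $W_\infty=\{v_\infty\mid v\in W\setminus\{0\}\}$ and $\overline W=W\cup W_\infty$. Finite points keep their neighbourhoods. The basic neighbourhoods of $v_\infty$ are the sets $(z+V)\cup V_\infty$, where $z\in T$ and $V$ is an open convex cone containing $v$. The interior in $\overline T$ satisfies

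$$\operatorname{int}W\subset\overline{\operatorname{int}}\,\overline W\subset\operatorname{int}W\cup(\operatorname{int}W)_\infty .$$

The *Dini derivative* $\phi^{[1]}_-(x^0,u)$ is the set of limits in $\overline T$ of $\Delta\phi(t_k)/t_k$ along sequences $t_k\to0^+$. Consequently,

$$\phi^{[1]}_-(x^0,u)\cap\big(-\overline{\operatorname{int}}\,\overline W\big)\ne\emptyset\ \Longrightarrow\ \Delta\phi(t)\in-\operatorname{int}W\ \text{ for arbitrarily small }t. \tag{2}$$

The positive polar of a cone $W$ is denoted by $W'$. A multiplier $\eta\in K'$ is *active* if $\langle\eta,w\rangle=0$, and *inactive* otherwise. The active multipliers form the cone $K'[w]$, whose polar $K[w]\subset Z$ is the tangent cone of $K$ at $w$. Ginchev's optimality condition is

$$\Big(f^{[1]}_-(x^0,u)\times g^{[1]}_-(x^0,u)\Big)\cap\Big(-\big(\overline{\operatorname{int}}\,\overline C\times\overline{\operatorname{int}}\,\overline{K[w]}\big)\Big)=\emptyset. \tag{P}$$

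## 3 Quasiconvexity and nearly active multipliers

Let $W\subset Z$ be a closed convex cone. The function $g$ is *$W$-quasiconvex* if all the sets $g^{-1}(z-W)$, $z\in Z$, are convex. It is *$W$-quasiconvex at $x^0$* if, for each admissible $u$, the relation $\Delta g(t_0)\in-W$ implies $\Delta g(t)\in-W$ for $0<t<t_0$. For scalar functions we take $W=\mathbb R_+$.

Except in Theorem 4.4, we assume that $K'$ has a weak\* compact base. Separating this base from the origin gives $e\in Z$ such that

$$\Gamma=\{\eta\in K'\mid\langle\eta,e\rangle=1\}$$

is also a weak\* compact base. If $\operatorname{int}K\ne\emptyset$, the assumption holds by the Alaoglu–Bourbaki theorem, and we take $e\in\operatorname{int}K$. In that case the *order unit seminorm*

$$p(z)=\max_{\eta\in\Gamma}|\langle\eta,z\rangle|$$

is continuous, since its unit ball is $(K-e)\cap(e-K)$. As in the proofs of [6], $K'$ is called *polyhedral* if it has a polytope as a base.

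Let $E$ be the set of extreme points of $\Gamma$, that is, of normalized extreme directions of $K'$. Let $D$ be the weak\* closure of $E$. By the Krein–Milman theorem, $K[w]$ is the polar of the set of active members of $E$, and

$$x^0+tu\text{ is feasible}\iff\langle\eta,\Delta g(t)\rangle\le\langle\eta,w\rangle\ \text{ for all }\eta\in E. \tag{3}$$

For $\varepsilon>0$, the *nearly active* multipliers and the cone they define are

$$E_\varepsilon=\{\eta\in E\mid\langle\eta,w\rangle\le\varepsilon\},\qquad K_\varepsilon[w]=\{z\mid\langle\eta,z\rangle\ge0\text{ for all }\eta\in E_\varepsilon\}.$$

If $K'$ is polyhedral, then $K_\varepsilon[w]=K[w]$ for all small $\varepsilon$.

**Theorem 3.1** *Let $v\in\operatorname{int}K[w]$. For all small $\varepsilon>0$ we have $\langle\eta,v\rangle>\varepsilon$ whenever $\eta\in\Gamma$ and $\langle\eta,w\rangle\le\varepsilon$. In particular $v\in K_\varepsilon[w]$, and $v\in\operatorname{int}K_\varepsilon[w]$ if $\operatorname{int}K\neq\emptyset$.*

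*Proof* Every active $\eta\in\Gamma$ is positive on $\operatorname{int}K[w]$. Hence the nested compact sets $\{\eta\in\Gamma\mid\langle\eta,w\rangle\le\varepsilon,\ \langle\eta,v\rangle\le\varepsilon\}$ have empty intersection, and they are empty for small $\varepsilon$. The last assertion follows from the continuity of $p$. □

The next fact is proved in [2] for Banach spaces. We include an argument for our setting.

**Theorem 3.2** *If $g$ is $K$-quasiconvex, then $\langle\eta,g\rangle$ is quasiconvex for every $\eta\in D$.*

*Proof* Quasiconvexity is preserved by pointwise limits, so let $\eta\in E$. Take $a=g(x^1)$, $b=g(x^2)$ and $m>\max(\langle\eta,a\rangle,\langle\eta,b\rangle)$. Let $Q\subset\Gamma\times\mathbb R$ be the convex hull of the graphs of $\langle\cdot,a\rangle$ and $\langle\cdot,b\rangle$ over $\Gamma$. It is compact, and $(\eta,m)\notin Q$ because $\eta$ is extreme. So there are $y\in Z$ and $\alpha,\beta\in\mathbb R$ with

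$$\langle\xi,y\rangle+\beta r<\alpha<\langle\eta,y\rangle+\beta m\qquad\text{for all }(\xi,r)\in Q .$$

The choice $(\xi,r)=(\eta,\langle\eta,a\rangle)$ shows that $\beta>0$. Then $z=(\alpha e-y)/\beta$ satisfies $a,b\in z-K$ and $\langle\eta,z\rangle<m$. For $x\in[x^1,x^2]$ we obtain $g(x)\in z-K$, whence $\langle\eta,g(x)\rangle<m$. □

We also recall a standard duality formula.

**Theorem 3.3** *For a convex cone $W$ in a normed space $T$ and $\eta\in T^*$,*

$$\sup\{-\langle\eta,z\rangle\mid z\in W,\ \|z\|\le1\}=\operatorname{dist}(\eta,W').$$

*In particular, for normed $Z$, a convex cone $W\subset Z$ and $\rho>0$,*

$$w+\{z\in W\mid\|z\|\le\rho\}\subset K\iff\rho\operatorname{dist}(\eta,W')\le\langle\eta,w\rangle\ \text{ for all }\eta\in K'. \tag{4}$$

*Proof* For $\xi\in W'$ and $z\in W$ we have $-\langle\eta,z\rangle\le\|\xi-\eta\|\,\|z\|$. Conversely, let $0\le d<\operatorname{dist}(\eta,W')$. Separate $\eta$ from the weak\* closed convex set $W'+\{\xi\mid\|\xi\|\le d\}$. This gives a unit vector $z\in\operatorname{cl}W$ with $-\langle\eta,z\rangle>d$, which can be approximated by unit vectors of $W$. □

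## 4 Necessary conditions

Our starting point is the following result.

**Theorem 4.1** (Ginchev [6, Theorem 5.3]) *Let $K'$ be polyhedral and let $x^0$ be a radial weak minimizer of (1). Assume that $g$ is $K[w]$-quasiconvex at $x^0$ and that $\langle\eta,g\rangle$ is radially continuous at $x^0$ for each inactive $\eta\in E$. Then (P) holds for every admissible $u$.*

Besides (P), we consider the following multiplier rule at a direction $u$.

**(M)** *If $\Delta f(t)\in-\operatorname{int}C$ for arbitrarily small $t$, then there is $\eta\in D$ such that*

$$\langle\eta,g(x^0)\rangle=0\quad\text{and}\quad\langle\eta,g(x^0+tu)\rangle\ge0\ \text{ for all }t\in I(u). \tag{5}$$

Condition (M) implies (P). Indeed, suppose that (P) fails. By (2) the premise of (M) holds and $\Delta g(t)\in-\operatorname{int}K[w]$ for some $t$, which excludes (5). In (M) a single multiplier serves along the whole ray. Thus (M) carries information even when $g^{[1]}_-(x^0,u)$ is empty, as may happen in infinite dimensions. Example 6.1 shows that it is strictly stronger than (P).

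Our semicontinuity hypothesis, with $\sup\emptyset=-\infty$, is

$$\limsup_{t\to0^+}\ \sup_{\eta\in E\setminus E_\varepsilon}\langle\eta,\Delta g(t)\rangle\le0\quad\text{for all }\varepsilon>0\text{ and all admissible }u. \tag{U}$$

It holds if $\operatorname{int}K\ne\emptyset$ and $g$ is radially continuous at $x^0$, because $p$ is then continuous. It also holds under the continuity hypothesis of Theorem 4.1 whenever $K'$ spans a finite dimensional space. To see this, choose among the inactive members of $E$ a basis of their span, and note that their coordinates in this basis are bounded.

**Theorem 4.2** *Let $K'$ have a weak\* compact base, let $x^0$ be a radial weak minimizer of (1), and assume (U).*

*(a) If $g$ is $K_\varepsilon[w]$-quasiconvex at $x^0$ for arbitrarily small $\varepsilon>0$, then (P) holds for every admissible $u$.*

*(b) If, for some $\varepsilon_0>0$, each function $\langle\eta,g\rangle$, $\eta\in E_{\varepsilon_0}$, is quasiconvex at $x^0$, then (M) holds for every admissible $u$.*

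*Proof* Suppose that the conclusion fails at $u$. In both cases $\Delta f(t)\in-\operatorname{int}C$ for arbitrarily small $t$. We first find $\varepsilon>0$ and $t_0\in I(u)$ such that

$$\langle\eta,\Delta g(t)\rangle\le0\qquad\text{for all }\eta\in E_\varepsilon,\ 0<t\le t_0. \tag{6}$$

In case (a), (2) gives $t_0$ with $\Delta g(t_0)\in-\operatorname{int}K[w]$. By Theorem 3.1, $\Delta g(t_0)\in-K_\varepsilon[w]$ for all small $\varepsilon$. Choosing such an $\varepsilon$ for which $g$ is $K_\varepsilon[w]$-quasiconvex at $x^0$, we get (6).

In case (b), no $\eta\in D$ satisfies (5). Hence the relatively open sets

$$U_t=\{\eta\in D\mid\langle\eta,\Delta g(t)\rangle<0\},\qquad V_\varepsilon=\{\eta\in D\mid\langle\eta,w\rangle>\varepsilon\},$$

with $t\in I(u)$ and $0<\varepsilon\le\varepsilon_0$, cover the compact set $D$. The sets $V_\varepsilon$ are nested, so $D=V_\varepsilon\cup U_{t_1}\cup\dots\cup U_{t_m}$ for suitable indices. Each $\eta\in E_\varepsilon$ lies in some $U_{t_i}$. Quasiconvexity at $x^0$ now yields (6) with $t_0=\min_i t_i$.

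By (U), for all small $t$ we have $\langle\eta,\Delta g(t)\rangle\le\varepsilon<\langle\eta,w\rangle$ for every $\eta\in E\setminus E_\varepsilon$. Together with (6) and (3), this makes $x^0+tu$ feasible for all small $t$. That contradicts the minimality of $x^0$. □

For polyhedral $K'$, the hypotheses of Theorem 4.1 imply those of part (a). Thus Theorem 4.1 is a special case.

For $K$-quasiconvex constraints no uniformity has to be assumed. In contrast with [6, Theorem 5.2], the next result uses no constraint qualification. Its semicontinuity hypothesis cannot be dropped, by [6, Example 8.1].

**Theorem 4.3** *Let $K'$ have a weak\* compact base and let $x^0$ be a radial weak minimizer of (1). Assume that $g$ is $K$-quasiconvex and that $\langle\eta,g\rangle$ is radially upper semicontinuous at $x^0$ for each inactive $\eta\in E$. Then (M), and hence (P), holds for every admissible $u$.*

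*Proof* Suppose that (M) fails at $u$. Then every active $\eta\in D$ has the property

$$\langle\eta,g(x^0+tu)\rangle<0\quad\text{for some }t\in I(u). \tag{7}$$

We show that the inactive members of $D$ have it too. This needs an argument because they need not be extreme.

Take $t_n\downarrow0$ in $I(u)$ and put $\psi_n(\xi)=\langle\xi,\Delta g(t_n)\rangle$ for $\xi\in\Gamma$. By Theorem 3.2, $\psi_n\le p(\Delta g(t_1))$ on $E$, and therefore on $\Gamma$. Moreover, $\limsup_n\psi_n(\xi)\le0$ for every $\xi\in E$. For inactive $\xi$ this is the hypothesis, and for active $\xi$ it follows from (7) and quasiconvexity.

Let $\eta\in D$ be inactive. By the Choquet–Bishop–de Leeuw theorem [12, Sect. 4], $\eta$ is the barycentre of a probability measure $\mu$ on $\Gamma$ that vanishes on every Baire set disjoint from $E$. The set $\{\xi\mid\limsup_n\psi_n(\xi)>0\}$ is such a set. As in the usual proof of Rainwater's theorem, we pass to the limit under the integral. Fatou's lemma gives

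$$\limsup_n\psi_n(\eta)=\limsup_n\int\psi_n\,d\mu\le\int\limsup_n\psi_n\,d\mu\le0 .$$

Hence $\langle\eta,g(x^0+t_nu)\rangle=\psi_n(\eta)-\langle\eta,w\rangle<0$ for large $n$, which is (7).

By compactness of $D$, finitely many values $s_1,\dots,s_m$ of $t$ suffice in (7) for all $\eta\in D$. Since $\langle\eta,g(x^0)\rangle\le0$, quasiconvexity gives $\langle\eta,g(x^0+tu)\rangle\le0$ for all $\eta\in E$ and $0<t\le\min_i s_i$. These points are feasible, while $\Delta f(t)\in-\operatorname{int}C$ for arbitrarily small $t$. This contradicts minimality. □

If $K'$ has no weak\* compact base, then $\operatorname{int}K=\emptyset$. In Banach spaces nothing of the above survives in this case.

**Theorem 4.4** *Let $Z$ be a Banach space, $\operatorname{int}K=\emptyset$ and $w\in K$. If $\operatorname{int}K[w]=\emptyset$, then (P) holds trivially. Otherwise (P) fails at a global minimizer $x^0$ of a scalar problem with affine data and $g(x^0)=-w$.*

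*Proof* The first assertion follows from (2). For the second, the sets $n(K-w)$, $n\in\mathbb N$, are closed and nowhere dense. By Baire's theorem some $v\in\operatorname{int}K[w]$ lies in none of them. Since $K$ is convex, $w+tv\notin K$ for all $t>0$. Take $X_0=C=\mathbb R_+$, $f(t)=-t$ and $g(t)=-w-tv$. The only feasible point is $0$, and the pair of derivatives $(-1,-v)$ violates (P) for $u=1$. □

*Remark 4.1* Example 5.1 of [6] has affine data and the positive cone of a sequence space with the supremum norm, so it would contradict Theorem 4.2. However, the dual is taken there to be $\ell^1$ with the coordinate pairing, which omits the limit functionals. Such a functional is active and equals $1$ at the derivative $(1,1,\dots)$ of $g$. So this derivative is not in $-K[w]$.

In fact, the common-sequence condition of [6, Theorem 5.1] holds whenever $\operatorname{int}K\ne\emptyset$ and (U) is satisfied. Suppose that $\Delta g(t_k)/t_k$ tends to $-v$ or to $(-v)_\infty$, where $v\in\operatorname{int}K[w]$. By Theorem 3.1, for some $\varepsilon$ we have $\Delta g(t_k)\in-K_\varepsilon[w]$ for large $k$. By (U) and (3), the points $x^0+t_ku$ are eventually feasible. At a radial weak minimizer, $\Delta f(t_k)/t_k$ therefore has no limit in $-\overline{\operatorname{int}}\,\overline C$.

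## 5 Exact criteria

In this section $\operatorname{int}K\ne\emptyset$. We begin by answering Ginchev's question.

*Example 5.1* Let $K$ be the cone of positive semidefinite matrices in the space of symmetric $2\times2$ matrices. Its polar has a compact base. Let $X_0=C=\mathbb R_+$ and $x^0=0$. Put $a(0)=0$, $a(t)=\sqrt{2t}\,\sin(1/t)$ for $t>0$, and

$$g(t)=-\begin{pmatrix}t&a(t)\\a(t)&1\end{pmatrix},\qquad f(t)=\det g(t).$$

A point $t$ is feasible exactly when $f(t)\ge0$, so $0$ is a global minimizer. Here $w=\operatorname{diag}(0,1)$ and $K[w]=\{z\mid z_{11}\ge0\}$. The function $g$ is continuous, and it is $K[w]$-quasiconvex because $g_{11}$ is linear.

Along $t=1/(k\pi)$ we have $\Delta g(t)/t=-\operatorname{diag}(1,0)\in-\operatorname{int}K[w]$. Along $t=2/((2k+1)\pi)$ we have $\Delta f(t)/t=\cos(2/t)=-1$. Thus (P) fails for $u=1$.

So the active multipliers alone may not suffice, whereas the nearly active extreme ones always do. The next theorem decides the matter for an arbitrary family $S\subset\Gamma$. Put

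$$S_\varepsilon=\{\eta\in S\mid\langle\eta,w\rangle\le\varepsilon\},\qquad W_\varepsilon=\{z\mid\langle\eta,z\rangle\ge0\text{ for all }\eta\in S_\varepsilon\}.$$

Then $W_\varepsilon'$ is the weak\* closed convex cone generated by $S_\varepsilon$.

**Theorem 5.1** *Let $Z$ be normed, $\operatorname{int}K\neq\emptyset$, $w\in K$ and $S\subset\Gamma$. The following are equivalent.*

*(a) For every $\varepsilon>0$ there is $L>0$ such that $\operatorname{dist}(\eta,W_\varepsilon')\le L\langle\eta,w\rangle$ for all $\eta\in K'$.*

*(b) In every problem (1), condition (P) holds for all admissible $u$ at every radial weak minimizer $x^0$ such that $g(x^0)=-w$, $g$ is radially continuous at $x^0$, and $g$ is $W_\varepsilon$-quasiconvex at $x^0$ for arbitrarily small $\varepsilon$.*

*(c) Condition (P) holds for $x^0=0$ and $u=1$ in every scalar problem on $X_0=\mathbb R_+$ such that $f$ and $g$ are Lipschitz, $0$ is a global minimizer, $g(0)=-w$, and for some $\varepsilon>0$ all the functions $\langle\eta,g\rangle$, $\eta\in S_\varepsilon$, are nonincreasing.*

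*Proof* (a)⇒(b). Suppose that (P) fails at $u$. By (2) and Theorem 3.1 there is $t_0$ with $\Delta g(t_0)\in-W_\varepsilon$ for all small $\varepsilon$. For a suitable $\varepsilon$, quasiconvexity gives $\Delta g(t)\in-W_\varepsilon$ for $0<t\le t_0$. For small $t$ we also have $\|\Delta g(t)\|\le1/L$, so $x^0+tu$ is feasible by (4). In view of (2) for $f$, this contradicts minimality.

(b)⇒(c). In such a problem all the increments $\Delta g(t)$ lie in $-W_\delta$ for every $\delta\le\varepsilon$. So $g$ is $W_\delta$-quasiconvex at $0$.

(c)⇒(a). Suppose that (a) fails for $\varepsilon$. Put $W=W_\varepsilon$ and $v=e/\|e\|\in\operatorname{int}K\subset\operatorname{int}W$. By (4) there are arbitrarily small $z\in W$ with $w+z\notin K$. Since $K$ is closed, adding a small positive multiple of $v$ lets us take $z\in\operatorname{int}W$.

We can therefore choose $z_1,t_1,z_2,t_2,\dots$ successively, with $z_k\in\operatorname{int}W$, $w+z_k\notin K$ and $t_k>0$, so that the numbers $s_k=\|z_k\|$ satisfy

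$$t_k\le s_k/2,\qquad z_k-t_kv\in W,\qquad 6s_{k+1}\le t_k,\qquad t_kv-z_{k+1}\in W .$$

Define $h(0)=0$, $h(t_k)=t_kv$, $h=z_k$ on $[s_k,3s_k]$, and $h=z_1$ on $[3s_1,\infty)$. Let $h$ be affine on the intervals $[3s_{k+1},t_k]$ and $[t_k,s_k]$. All slopes of $h$ belong to $W$ and have norm at most $3$. So $g=-w-h$ is Lipschitz, and $\langle\eta,g\rangle$ is nonincreasing for $\eta\in S_\varepsilon$.

Put $f(t)=|t-2s_k|-s_k$ on $[s_k,3s_k]$, and $f=0$ elsewhere. This function is Lipschitz and is negative only at infeasible points, so $0$ is a global minimizer. However,

$$\Delta f(2s_k)/(2s_k)=-1/2,\qquad\Delta g(t_k)/t_k=-v\in-\operatorname{int}K[w].$$

Hence (P) fails. □

If $S$ consists of the active members of $E$, then $W_\varepsilon=K[w]$. By (4), condition (a) then says that $K$ coincides with $w+K[w]$ near $w$, the property studied in [10]. Where this property fails, neither Lipschitz continuity nor monotonicity of the active constraints restores (P).

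Theorem 4.1 assumes less than radial continuity of $g$, and this makes a difference. We say that $K$ has *property* $G(w)$ if Theorem 4.1, with the polyhedrality assumption deleted, is true for all problems (1) with $g(x^0)=-w$.

**Theorem 5.2** *Let $\operatorname{int}K\neq\emptyset$ and $w\in K$. Then $G(w)$ holds if and only if, for all sequences $(z_k)$ in $K[w]$,*

$$\langle\eta,z_k\rangle\to0\ \text{ for every inactive }\eta\in E\quad\Longrightarrow\quad w+z_k\in K\ \text{ for large }k. \tag{8}$$

*If the span $M$ of the inactive members of $E$ is finite dimensional, and is given any norm, this is equivalent to the existence of $L>0$ such that*

$$\operatorname{dist}(\eta,M\cap K'[w])\le L\langle\eta,w\rangle\qquad\text{for all inactive }\eta\in E .$$

*Proof* Assume (8) and the hypotheses of Theorem 4.1 other than polyhedrality. Suppose that (P) fails at $u$. By (2) and quasiconvexity, $\Delta g(t)\in-K[w]$ for small $t$. By (2) for $f$ and minimality, there are $t_k\to0^+$ with $x^0+t_ku$ infeasible. Then $z_k=-\Delta g(t_k)$ violates (8).

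Conversely, let $(z_k)$ violate (8). Passing to a subsequence, assume that $w+z_k\notin K$ for all $k$. On $X_0=\mathbb R_+$, with $C=\mathbb R_+$, define $g(1/k)=-w-z_k$ and $f(1/k)=-1/k$. At all other points put $g(t)=-w-te$ and $f(t)=0$. Then $0$ is a global minimizer. All increments of $g$ from $0$ lie in $-K[w]$, and $\langle\eta,g\rangle$ is continuous at $0$ for inactive $\eta\in E$. The pair $(-1,-e)$ violates (P), so $G(w)$ fails.

Now let $M$ be finite dimensional and let $\pi:Z\to M^*$ be the evaluation map. The premise of (8) means that $\pi z_k\to0$. For $z\in K[w]$, the inclusion $w+z\in K$ has to be checked only on the inactive members of $E$. Thus (8) holds exactly when, for some $\rho>0$,

$$-\langle\eta,y\rangle\le\langle\eta,w\rangle\quad\text{for all inactive }\eta\in E\text{ and all }y\in\pi(K[w])\text{ with }\|y\|\le\rho .$$

The polar of $\pi(K[w])$ in $M$ is $M\cap K'[w]$, so Theorem 3.3 completes the proof. □

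We next ask when $G(w)$ holds at all points of $K$. A Banach space is *polyhedral* if the unit ball of each of its finite dimensional subspaces is a polytope. Fonf [5] proved that every infinite dimensional polyhedral Banach space contains an isomorphic copy of $c_0$.

**Theorem 5.3** *Let $\operatorname{int}K\ne\emptyset$, and suppose that $A=Z/\ker p$ is complete in the norm $p$. Then $G(w)$ holds for all $w\in K$ if and only if $K'$ is polyhedral.*

*Proof* Sufficiency is Theorem 4.1. Assume that (8) holds for all $w\in K$. Since $p(z_k)\to0$ implies the premise of (8), for each $w\in K$ and all $z$ with $p(z)$ small enough,

$$w+z\in K\iff z\in K[w].$$

These cones are invariant under translation by $\ker p$, so we may work in $A$.

Let $b$ belong to the unit ball $B=(K-e)\cap(e-K)$. For small $z$, we have $b+z\in B$ exactly when $z\in K[e+b]\cap(-K[e-b])$. Thus $B$ coincides near $b$ with a cone with vertex $b$. If $V$ is a finite dimensional subspace and $b\in B\cap V$, then some neighbourhood of $b$ contains no extreme point of $B\cap V$ other than possibly $b$. By compactness, $B\cap V$ has finitely many extreme points (compare [9]). So $A$ is a polyhedral Banach space.

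Suppose that $A$ is infinite dimensional. By Fonf's theorem it contains a weakly null sequence $(z_k)$ with $p(z_k)=2$. After changing signs, $\min_{\eta\in\Gamma}\langle\eta,z_k\rangle=-2$, so $e+z_k\notin K$. On the other hand, $K[e]=Z$ and $\langle\eta,z_k\rangle\to0$ for all $\eta\in\Gamma$. This contradicts (8) at $w=e$.

Hence $A$ is finite dimensional and $B$ is a polytope. So is its polar $\operatorname{co}(\Gamma\cup-\Gamma)$, and so is the face $\Gamma$ of this polar. □

The completeness assumption holds in finite dimensions. It also holds when $Z$ is a Banach space and $K$ is normal, since $p$ is then equivalent to the norm. It cannot be omitted, even when $Z$ is a Hilbert space and $K'$ has a norm compact base. The following example uses a familiar device of polyhedral renorming, the slight enlargement of partial norms. It is related to the polyhedrality of the space of finitely supported sequences with the $\ell^1$ norm [4, Sect. 5.1].

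*Example 5.2* Let $Z=\mathbb R\times\ell^2$ and $e=(1,0)$. For $n\in\mathbb N\cup\{\infty\}$ put $q_n(x)=\sum_{j\le n}4^{-j}|x_j|$, and let $2^{-\infty}=0$. Define

$$K=\{(r,x)\mid r\ge(1+2^{-n})q_n(x)\text{ for all }n\}.$$

Then $e\in\operatorname{int}K$. We claim that $K'$ is not polyhedral, has a norm compact base, and that $G(w)$ holds for every $w\in K$.

For $\sigma\in\{-1,1\}^{\mathbb N}$ let $\eta^{n,\sigma}=(1,b)$, where $b_j=(1+2^{-n})\sigma_j4^{-j}$ for $j\le n$ and $b_j=0$ for $j>n$. These functionals form a norm compact set $H$ whose positive polar is $K$. Hence $\Gamma$ is the closed convex hull of $H$ and is norm compact. By Milman's theorem, $E\subset H$.

Each $\eta^{\infty,\sigma}$ is extreme. Indeed, if it is the barycentre of a probability measure $\mu$ on $H$, then for every $j$,

$$1=\int\sigma_j4^jb_j\,d\mu\le\mu\{n=\infty\}+2\mu\{j\le n<\infty\}.$$

Letting $j\to\infty$ gives $\mu\{n=\infty\}=1$. Then $\sigma_j4^jb_j=1$ almost everywhere for each $j$, so $\mu$ is a point mass. Every point of $\Gamma$ is the barycentre of a probability measure on $H$, and extremality follows. In particular, $K'$ is not polyhedral.

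For $w=0$, condition (8) is trivial since $K[0]=K$. Let $w=(r,x)\in K\setminus\{0\}$. Then $r>q_\infty(x)$. This is clear for $x=0$, and otherwise it follows from

$$(1+2^{-n})q_n(x)-q_\infty(x)\ge2^{-n}q_n(x)-4^{-n}\|x\|>0\quad\text{for large }n.$$

Now $\langle\eta^{n,\sigma},w\rangle\ge r-(1+2^{-n})q_\infty(x)$, and only finitely many members of $H$ have $n$ below a given bound. Therefore all $\eta^{\infty,\sigma}$ are inactive, and $\langle\eta,w\rangle\ge\delta$ for some $\delta>0$ and all inactive $\eta\in E$.

Let $z_k=(r_k,x^k)\in K[w]$ satisfy the premise of (8). Testing with $\eta^{\infty,\sigma}$ and $\eta^{\infty,-\sigma}$ gives $r_k\to0$ and $\sum_j\sigma_j4^{-j}x^k_j\to0$ for every $\sigma$. Changing one sign shows that $x^k_j\to0$ for each $j$.

Schur's argument now gives $q_\infty(x^k)\to0$. Otherwise we could choose a subsequence with $q_\infty(x^k)$ bounded away from zero, together with disjoint finite blocks of indices, each carrying at least three quarters of the corresponding sum $q_\infty(x^k)$. A sequence $\sigma$ that matches the signs on these blocks gives $\sum_j\sigma_j4^{-j}x_j^k\ge q_\infty(x^k)/2$ along the subsequence, a contradiction.

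Thus $p(z_k)\le|r_k|+2q_\infty(x^k)\le\delta$ for large $k$. The active multipliers are nonnegative at $z_k$, so $w+z_k\in K$. This proves (8).

## 6 The semidefinite cone as ordering cone

Let $Z$ be the space of symmetric $n\times n$ matrices, $K$ the positive semidefinite cone and $e$ the identity matrix. Then $E=D=\{yy^\top\mid\|y\|=1\}$, and $yy^\top$ is active exactly when $g(x^0)y=0$. By Theorem 5.3, Theorem 4.1 does not extend unchanged to this cone for any $n\ge2$. Theorem 4.2(b) gives the following replacement.

**Theorem 6.1** *Let $x^0$ be a radial weak minimizer of (1) at which $g$ is radially continuous. Suppose that, for some $\varepsilon>0$, the function $y^\top g(\cdot)y$ is quasiconvex at $x^0$ for every unit vector $y$ with $y^\top g(x^0)y\ge-\varepsilon$. If $u$ is admissible and $f^{[1]}_-(x^0,u)$ meets $-\overline{\operatorname{int}}\,\overline C$, then there is a unit vector $y\in\ker g(x^0)$ such that*

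$$y^\top g(x^0+tu)\,y\ge0\qquad\text{for all }t\in I(u).$$

*Example 6.1* Let $n=2$, $X_0=C=\mathbb R_+$, $x^0=0$, $f(t)=-t$ and $g(t)=-\operatorname{diag}(t,\sqrt t)$. For $u>0$, the Dini derivative of $g$ consists of the infinite element in the direction $-\operatorname{diag}(0,1)$, which is not interior to $-\overline K$. So (P) holds for all admissible $u$. However, $y^\top g(t)y\le-t$ for all unit vectors $y$ and $0<t\le1$. Thus (M) fails, and Theorem 6.1 shows that $0$ is not a minimizer.

Finally we apply Theorem 5.1 to the point $w=\operatorname{diag}(0,1)$ of Example 5.1. Identify a matrix $z$ with the polynomial $z(\tau)=z_{11}+2z_{12}\tau+z_{22}\tau^2$. Then $K$ consists of the nonnegative polynomials, $w(\tau)=\tau^2$, and the functionals $\eta_\tau:z\mapsto z(\tau)/(1+\tau^2)$ belong to $E$.

**Theorem 6.2** *Let $\tau_m$ decrease strictly to $0$, and let $S=\{\eta_0\}\cup\{\eta_{\pm\tau_m}\mid m\in\mathbb N\}$. For this $K$ and $w$, the conditions of Theorem 5.1 hold if and only if $\sup_m\tau_m/\tau_{m+1}<\infty$.*

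*Proof* Each $W_\varepsilon$ consists of the polynomials that are nonnegative at $0$ and at $\pm\tau_m$ for $m\ge N$, where $N$ depends on $\varepsilon$. We use (4).

Suppose that the ratios are bounded by $q$, and let $z\in W_\varepsilon$. For $m\ge N$ and $\tau\in[a,b]=[\tau_{m+1},\tau_m]$, comparison with the linear interpolant gives

$$z(\tau)\ge-|z_{22}|(\tau-a)(b-\tau)\ge-q|z_{22}|\tau^2 .$$

The same bound holds on the reflected intervals. For $|\tau|\ge\tau_N$ we have $|z(\tau)|\le c\|z\|\tau^2$, with $c$ depending only on $N$. Hence $w+z\in K$ when $\|z\|$ is small.

Suppose now that the ratios are unbounded. Take consecutive nodes $a<b$ with $b>2a$ and $a/b\to0$, and put

$$z(\tau)=\frac{5a}{b-2a}(\tau-a)(\tau-b).$$

These polynomials belong to every $W_\varepsilon$ and tend to $0$. But $(w+z)(2a)=-a^2<0$, so $w+z\notin K$. □

Thus, for radially continuous $g$ at this point, quasiconvexity of the constraints indexed by $0$ and $\pm2^{-m}$ guarantees (P). Quasiconvexity of those indexed by $0$ and $\pm1/m!$ does not.
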